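\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Wasserstein Estimates for Self-Attention at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Lipschitz constant of self-attention involves the ratio $\kappa$ between the largest and smallest values of the interaction potential, which is exponential in the attention scores. Multiplying one-layer estimates raises this factor to the power of the depth $H$. We show that it is paid only once. Under the hypotheses of the contraction theorem of Vuckovic, Baratin and Tachet des Combes, a network of depth $H$ is Lipschitz in $\W_p$ with constant $(2\kappa)^{1/p}\Lambda^H$, where $\Lambda$ grows linearly with the scale of the scores and does not depend on the dimension or the number of tokens. Neither the exponent $1/p$ nor the base $\Lambda$ can be lowered. For positive semidefinite potentials, the optimal exponent of $\kappa$ is $(1-2^{-H})/p$. The same exponent gives the worst-case dependence on sequence length for deep Gaussian attention on unbounded inputs. For the Transformer flow on the sphere at inverse temperature $\beta$, the worst-case rate of separation of two solutions lies between $2\beta$ and $2\beta+2$, whereas the usual stability estimate gives a rate exponential in $\beta$.
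\end{abstract}

\tableofcontents

\section{Introduction}

Attention \citep{bahdanau,vaswani} is almost always used in deep stacks, so the stability of a model is a property of a composition of many layers. \citet{vbt} modelled one layer as a map $\A$ on probability measures over a compact convex set $E\subset\R^d$. For an interaction potential $G\geq\epsilon(G)>0$ and a $K$-Lipschitz lookup, their contraction theorem states that the Lipschitz constant of $\A$ in the $1$-Wasserstein distance satisfies
\begin{equation}\label{eq:vbt}
 \tau_1(\A)\leq d\cdot\frac{2K(\|G\|_{Lip,\infty}+\|G\|_{\infty,Lip})\diam(E)}{\epsilon(G)}.
\end{equation}
(An additive term is missing here; see Corollary~\ref{cor:one}.) For dot-product attention on the unit ball, with query-key matrix of norm $\beta$ and value matrix of norm $1$, later work gives the bound $(1+3\beta)e^{2\beta}$ in $\W_2$ and shows that exponential growth in $\beta$ does occur \citep{geshkovski23,castin24}.

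For $H$ layers, these results yield a constant of size $e^{\Theta(\beta H)}$. Since one layer can be exponentially sensitive, no refinement of the one-layer constant changes this order. To do better, one has to study the composition itself.

\paragraph{Objective and Contributions.}
We determine how the Wasserstein Lipschitz constant of self-attention depends on depth. In the dot-product case above, for example, every network $\Phi$ of depth $H$ satisfies
\[
 \W_p(\Phi(\mu),\Phi(\nu))\leq 2e^{2\beta/p}(1+2\beta)^H\,\W_p(\mu,\nu),\qquad 1\leq p\leq\infty,
\]
and, for large $\beta$ and $H\leq e^{\beta/2}$, a one-dimensional network has constant at least $c\,e^{2\beta/p}(\beta/2)^H$. The logarithm of the worst-case $\W_1$ constant is therefore of order $\beta+H\log\beta$, in place of $\beta H$. In detail:
\begin{enumerate}
\item We extend \eqref{eq:vbt} to all depths, all $p$ and all norms, with no additional hypothesis. The factor $d$ disappears, and $\kappa=\|G\|_\infty/\epsilon(G)$ enters once for the whole network, with exponent $1/p$.
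\item For positive semidefinite potentials, we lower this exponent to $(1-2^{-H})/p$.
\item We prove that both exponents, and the growth factor per layer, are optimal.
\item We apply the method to weight-sharing networks, to the continuous-depth Transformer, and to Gaussian attention on $\R^d$.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. The main theorem is in Section~\ref{sec:reg} and the matching lower bounds are in Section~\ref{sec:opt}. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:related} discusses earlier work. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Attention on Measures}

We equip $\R^d$ with an arbitrary norm $\|\cdot\|$ and write $|\cdot|$ for the Euclidean norm. Let $\calP(E)$ be the set of Borel probability measures on $E\subset\R^d$. An \textbf{interaction potential} $G=e^a:E\times E\to(0,\infty)$ and a \textbf{lookup} $\ell:E\to E$ define
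\begin{equation}\label{eq:gamma}
 \Gamma_\mu(x):=\frac{\int \ell(y)G(x,y)\mu(\dd y)}{\int G(x,y)\mu(\dd y)},\qquad \A(\mu):=(\Gamma_\mu)_\#\mu .
\end{equation}
This is the map $\mu\mapsto\mu\A_\mu$ of \citet{vbt}, whose attention kernel is $\A_\mu(x,\cdot)=\delta_{\Gamma_\mu(x)}$. On empirical measures it is ordinary self-attention with score function $a$.

For a function $F$ of two variables, set $\|F\|_{Lip,\infty}=\sup_y\|F(\cdot,y)\|_{Lip}$ and $\|F\|_{\infty,Lip}=\sup_x\|F(x,\cdot)\|_{Lip}$. We use the same hypotheses as \eqref{eq:vbt}.

\begin{assumption}\label{as}
The set $E$ is compact and convex, $\ell$ is $K$-Lipschitz with $K>0$, $\epsilon(G):=\inf G>0$, and $\|G\|_{Lip,\infty},\|G\|_{\infty,Lip}<\infty$.
\end{assumption}

Write $D=\diam\ell(E)$, $\alpha=\|a\|_{Lip,\infty}$ and $\gamma=\|a\|_{\infty,Lip}$. Our estimates involve the constants
\begin{equation}\label{eq:constants}
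 q=\frac{\alpha D}{2},\quad k=K+\frac{\gamma D}{2},\quad \Lambda=q+k,\quad
 \kappa=\frac{\|G\|_\infty}{\epsilon(G)},\quad
 \rho=\frac{K\|G\|_\infty+D\|G\|_{\infty,Lip}}{k\,\epsilon(G)}.
\end{equation}
Since $\gamma\,\epsilon(G)\leq\|G\|_{\infty,Lip}\leq\gamma\|G\|_\infty$, we have $1\leq\rho\leq2\kappa$. When the scores are multiplied by a large number, $\Lambda$ grows linearly and $\kappa$ grows exponentially.

We call $G$ \textbf{positive semidefinite} if every matrix $(G(x_i,x_j))_{ij}$ is symmetric and positive semidefinite. Examples are the Gaussian potential $e^{-|x-y|^2}$ and the dot-product potential $e^{\langle Wx,Wy\rangle}$ with tied queries and keys.

\subsection{Contraction Coefficients}

For $1\leq p\leq\infty$, the distance $\W_p(\mu,\nu)$ is the infimum of the $L^p$ norm of $\|X-Y\|$ over random variables $X\sim\mu$, $Y\sim\nu$. We use the convention $1/\infty=0$. The \textbf{contraction coefficient} of a map $\Phi$ on measures is
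\[
 \tau_p(\Phi):=\sup_{\mu\neq\nu}\frac{\W_p(\Phi(\mu),\Phi(\nu))}{\W_p(\mu,\nu)}.
\]

A \textbf{layer} is any family of continuous maps $\Gamma_\mu:E\to E'$ between compact sets, indexed by $\mu\in\calP(E)$. Composable layers $\Gamma^1,\dots,\Gamma^H$ define the \textbf{token maps}
\[
 T_0^\mu=\mathrm{id},\qquad T_h^\mu=\Gamma^h_{\mu_{h-1}}\circ T_{h-1}^\mu,\qquad \mu_h=(T_h^\mu)_\#\mu .
\]
The associated network is $\Phi(\mu)=\mu_H$. For attention layers, $\Phi=\A_H\circ\dots\circ\A_1$. A subscript $h$ on a constant refers to layer $h$.

\section{Regularity of Deep Attention}\label{sec:reg}

The factor $\kappa$ appears when a set of very small mass receives much of the attention. Moving that set costs little in $\W_1$, yet it displaces every token. The resulting displacement, however, is controlled in the supremum norm, and later layers amplify such a displacement by at most $\Lambda$ each. To exploit this, we record the sensitivity of a layer for all $p$ at once.

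\begin{definition}[Regular Layer]
A layer is \textbf{$(q,k,\rho)$-regular} if, for all $x,y,\mu,\nu$ and all $p\in[1,\infty]$,
\begin{equation}\label{eq:regular}
 \|\Gamma_\mu(x)-\Gamma_\nu(y)\|\leq q\|x-y\|+\rho^{1/p}k\,\W_p(\mu,\nu).
\end{equation}
\end{definition}

The main theorem rests on three propositions. The first and third are proved in Appendix~\ref{app:reg}.

\begin{proposition}\label{prop:one}
Under Assumption~\ref{as}, the layer \eqref{eq:gamma} is $(q,k,\rho)$-regular, with the constants in \eqref{eq:constants}.
\end{proposition}

The second says that composition does not increase $\rho$.

\begin{proposition}\label{prop:comp}
Suppose that $\Gamma^h$ is $(q_h,k_h,\rho)$-regular for $1\leq h\leq H$. Put $Q_h=\prod_{j\leq h}q_j$ and $M_h=\prod_{j\leq h}(q_j+k_j)$. Then the family $T_H^\mu$ is a $(Q_H,M_H-Q_H,\rho)$-regular layer, and
\[
 \tau_p(\Phi)\leq Q_H+\rho^{1/p}(M_H-Q_H).
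\]
\end{proposition}

\begin{proof}
Each $T_h^\mu$ is $Q_h$-Lipschitz. Fix $\mu,\nu,p$ and set
\[
 W=\W_p(\mu,\nu),\qquad \Delta_h=\sup_x\|T_h^\mu(x)-T_h^\nu(x)\|,\qquad \sigma_h=(T_h^\mu)_\#\nu .
\]
The intermediate measure $\sigma_h$ satisfies
\begin{equation}\label{eq:split}
 \W_p(\mu_h,\sigma_h)\leq Q_hW,\qquad \W_\infty(\sigma_h,\nu_h)\leq\Delta_h .
\end{equation}
For a point $x$, let $x'=T_{h-1}^\mu(x)$ and $y'=T_{h-1}^\nu(x)$. We apply \eqref{eq:regular} once with exponent $p$ and once with exponent $\infty$:
\begin{align*}
 \|T_h^\mu(x)-T_h^\nu(x)\|
 &\leq\|\Gamma^h_{\mu_{h-1}}(x')-\Gamma^h_{\sigma_{h-1}}(x')\|+\|\Gamma^h_{\sigma_{h-1}}(x')-\Gamma^h_{\nu_{h-1}}(y')\|\\
 &\leq\rho^{1/p}k_hQ_{h-1}W+(q_h+k_h)\Delta_{h-1}.
\end{align*}
We have $\Delta_0=0$ and $k_hQ_{h-1}+(q_h+k_h)(M_{h-1}-Q_{h-1})=M_h-Q_h$. Induction therefore gives $\Delta_h\leq\rho^{1/p}(M_h-Q_h)W$. This proves regularity, and \eqref{eq:split} with $h=H$ gives the bound on $\tau_p(\Phi)$.
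\end{proof}

The third concerns positive semidefinite kernels, for which each application of attention doubles the integrability exponent of a perturbation. Let $(\Omega,\pi)$ be a probability space and $0<z\leq1$. We call an operator $P$ \textbf{$z$-admissible} if
\[
 Pu(\omega)=\frac1{Z(\omega)}\int g(\omega,\omega')u(\omega')\pi(\dd\omega'),\qquad Z(\omega):=\int g(\omega,\omega')\pi(\dd\omega')\geq z,
\]
where $g:\Omega^2\to[0,1]$ is symmetric and $\iint g(\omega,\omega')u(\omega)u(\omega')\,\dd\pi\,\dd\pi\geq0$ for all $u\in L^1(\pi)$.

\begin{proposition}\label{prop:psd}
A $z$-admissible operator satisfies $\|Pu\|_{L^{2p}}\leq z^{-1/(2p)}\|u\|_{L^p}$ for $1\leq p\leq\infty$. Moreover, suppose that nonnegative functions $u_0,\dots,u_H$ satisfy $u_h\leq s_hu_{h-1}+t_h\bar P_hu_{h-1}$, where $s_h,t_h\geq0$ and each $\bar P_h$ is an average of $z$-admissible operators. Then
\[
 \|u_H\|_{L^p}\leq z^{-(1-2^{-H})/p}\,\|u_0\|_{L^p}\prod_{h=1}^H(s_h+t_h).
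\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\A_1,\dots,\A_H$ satisfy Assumption~\ref{as}. Put $\Phi=\A_H\circ\dots\circ\A_1$, $\rho=\max_h\rho_h$ and $\kappa=\max_h\kappa_h$. Let $1\leq p\leq\infty$.
\begin{enumerate}
\item[(i)] We have
\[
 \tau_p(\Phi)\leq\prod_{h=1}^Hq_h+\rho^{1/p}\Big(\prod_{h=1}^H\Lambda_h-\prod_{h=1}^Hq_h\Big)\leq(2\kappa)^{1/p}\prod_{h=1}^H\Lambda_h .
\]
\item[(ii)] If all the potentials are positive semidefinite, then also
\[
 \tau_p(\Phi)\leq\kappa^{(1-2^{-H})/p}\prod_{h=1}^H(2\Lambda_h).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:one} and~\ref{prop:comp}, since $1\leq\rho\leq2\kappa$. Part (ii) is deduced from Proposition~\ref{prop:psd} in Appendix~\ref{app:reg}.
\end{proof}

The case $H=p=1$ gives a corrected form of \eqref{eq:vbt}, without the factor $d$.

\begin{corollary}\label{cor:one}
Under Assumption~\ref{as},
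\[
 \tau_1(\A)\leq K+\frac{2K(\|G\|_{Lip,\infty}+\|G\|_{\infty,Lip})\diam(E)}{\epsilon(G)}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\tau_1(\A)\leq q+\rho k=\alpha D/2+K\kappa+D\|G\|_{\infty,Lip}/\epsilon(G)$. Now use $D\leq K\diam(E)$, $\alpha\leq\|G\|_{Lip,\infty}/\epsilon(G)$, and $\kappa\leq1+(\|G\|_{Lip,\infty}+\|G\|_{\infty,Lip})\diam(E)/\epsilon(G)$.
\end{proof}

The additive $K$ is necessary. If $G\equiv1$ and $\ell=\mathrm{id}$, then $\A$ fixes every Dirac measure, so $\tau_1(\A)\geq1$, while the right side of \eqref{eq:vbt} vanishes.

\begin{corollary}\label{cor:dot}
Use the Euclidean norm and let $E$ be the unit ball. Let $a_h(x,y)=\langle B_hx,y\rangle$ and $\ell_h(y)=V_hy$, with operator norms $\|B_h\|\leq\beta$ and $\|V_h\|\leq1$. Then each layer is $(\beta,1+\beta,2e^{2\beta})$-regular, and
\[
 \tau_p(\Phi)\leq2^{1/p}e^{2\beta/p}(1+2\beta)^H .
\]
\end{corollary}

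\begin{proof}
Here $K=1$, $D\leq2$, $\alpha,\gamma\leq\beta$ and $\kappa\leq e^{2\beta}$.
\end{proof}

\section{Optimality of the Estimates}\label{sec:opt}

We now give lower bounds for the three quantities that govern Theorem~\ref{thm:main}: the exponent in (i), the growth factor in (i), and the exponent in (ii). We write $\A^H$ for the $H$-fold iterate of a single layer.

\begin{theorem}\label{thm:lower}
The following statements hold for all $p\in[1,\infty]$.
\begin{enumerate}
\item[(a)] Let $E=[-1,1]$, $G(x,y)=e^{-\beta xy}$ and $\ell=\mathrm{id}$, so that $\kappa=e^{2\beta}$. There are absolute constants $c,\beta_0>0$ such that, for $\beta\geq\beta_0$ and $1\leq H\leq e^{\beta/2}$,
\[
 c\,e^{2\beta/p}(\beta/2)^H\leq\tau_p(\A^H)\leq2\,e^{2\beta/p}(1+2\beta)^H .
\]
\item[(b)] For each $\theta\in(0,1)$, there is an attention layer on $[-1,1]$ with $\kappa\leq e^2$ such that $\tau_p(\A^H)\geq(\theta\Lambda)^H$ for every $H$.
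\item[(c)] For each fixed $H$, there is a sequence of networks of depth $H$ on Euclidean balls, with positive semidefinite potentials and linear lookups, such that $\kappa\to\infty$, $\max_h\Lambda_h=O(\log\kappa)$ and
\[
 \tau_p(\Phi)\geq\kappa^{(1-2^{-H})/p-o(1)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. The input in (a) has four atoms. In the first layer, an atom of mass about $e^{-2\beta}$ passes its displacement to a heavy atom. That atom then stays balanced between the other two heavy atoms, where each layer amplifies the displacement by a factor of order $\beta$. In (c), a group of $m$ tokens moves a group of $m^2$ tokens, which moves a group of $m^4$ tokens in the next layer, and so on.

\begin{remark}
In example (a), $\tau_p(\A)^H\geq e^{2\beta H/p}(c\beta/2)^H$. Thus, for $p<\infty$, even the exact one-layer constant would not yield Theorem~\ref{thm:main} by multiplication.
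\end{remark}

\section{Applications}\label{sec:app}

\subsection{Transformer Blocks}

Proposition~\ref{prop:comp} covers more than pure attention. Consider a block
\[
 x\mapsto f\Big(x+\sum_jO_j\Gamma^{(j)}_\mu(x)\Big),
\]
where the heads $\Gamma^{(j)}$ are $(q_j,k_j,\rho_j)$-regular, the $O_j$ are matrices, and $f$ is a Lipschitz token-wise map such as a feedforward network. By the triangle inequality, the block is regular with
\[
 q=\|f\|_{Lip}\Big(1+\sum_j\|O_j\|q_j\Big),\qquad k=\|f\|_{Lip}\sum_j\|O_j\|k_j,\qquad\rho=\max_j\rho_j .
\]
Hence a multi-head residual Transformer also pays the factor $(2\kappa)^{1/p}$ only once. Here $\kappa$ is the largest ratio over all heads of all blocks, each computed on a compact convex set containing the inputs of that block.

\subsection{Infinite Depth}\label{sec:infinite}

The proofs for this subsection and the next are in Appendix~\ref{app:app}.

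\paragraph{Weight Sharing.}
For a network that repeats one layer, as in \citet{dehghani}, the relevant quantity is the growth rate $\lambda_p(\A):=\lim_{H\to\infty}\tau_p(\A^H)^{1/H}$. The limit exists by submultiplicativity. Although $\tau_1(\A)$ can be exponentially larger than $\tau_\infty(\A)$, the growth rates agree for every layer.

\begin{proposition}\label{prop:rate}
Under Assumption~\ref{as}, $\lambda_p(\A)=\lambda_\infty(\A)\leq\Lambda$ for all $p\in[1,\infty]$.
\end{proposition}

In particular, if some iterate of $\A$ is a strict contraction in one Wasserstein distance, then in each of the others all sufficiently high iterates are strict contractions.

\paragraph{Continuous Depth.}
A standard model of a deep normalized Transformer is the following flow on the Euclidean unit sphere \citep{geshkovski25}:
\begin{equation}\label{eq:flow}
 \dot x_t=(I-x_tx_t^\top)\frac{\int V_ty\,e^{\langle B_tx_t,y\rangle}\mu_t(\dd y)}{\int e^{\langle B_tx_t,y\rangle}\mu_t(\dd y)} .
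\end{equation}
Here $\mu_t$ is the image of $\mu_0$ under $x_0\mapsto x_t$. We assume that $B_t,V_t$ are continuous in $t$, with $\|B_t\|\leq\beta$ and $\|V_t\|\leq1$. The vector field is Lipschitz in the point and in the measure, so the flow is well posed by the argument of \citet{dobrushin}. Used with the $\W_1$ or $\W_2$ Lipschitz constant of the field, that argument gives a stability constant $\exp(e^{O(\beta)}t)$ for large $\beta$. We remove one exponential and identify the rate up to an additive constant.

\begin{theorem}\label{thm:flow}
Any two solutions of \eqref{eq:flow} satisfy, for all $t\geq0$ and $p\in[1,\infty]$,
\[
 \W_p(\mu_t,\nu_t)\leq2^{1/p}e^{2\beta/p}\,e^{(2\beta+2)t}\,\W_p(\mu_0,\nu_0).
\]
For every $d\geq2$ and $\beta>0$, there are constant weights with $\|B\|=\beta$ and $\|V\|=1$ for which the map $\mu_0\mapsto\mu_t$ has contraction coefficient at least $e^{2\beta t}$, for all $t$ and $p$.
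\end{theorem}

For example, an initial $\W_1$ error $\delta\leq e^{-4\beta}$, such as one caused by sub-sampling the tokens, stays small for a time of order $\log(1/\delta)/\beta$ when $\beta$ is large. The usual estimate guarantees this only for a time $e^{-O(\beta)}\log(1/\delta)$.

\subsection{Deep Gaussian Attention on $\R^d$}\label{sec:gauss}

Now let $E=\R^d$ with the Euclidean norm, and let $G(x,y)=e^{-|x-y|^2}$. Then $\kappa=\infty$, and the sequence length takes over its role. Let $\calP^N$ be the set of finitely supported probability measures whose atoms all have mass at least $1/N$. This class contains the empirical measures of all sequences of length at most $N$, and it is preserved by pushforward. Write $\tau_p^N$ for the contraction coefficient restricted to $\calP^N$.

\begin{theorem}\label{thm:gauss}
Let $\Phi$ consist of $H$ Gaussian attention layers with $K_h$-Lipschitz lookups $\ell_h:\R^d\to\R^d$. For all $d$, $N$ and $p\in[1,\infty]$,
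\[
 \tau_p^N(\Phi)\leq N^{(1-2^{-H})/p}\prod_{h=1}^H\big(145\,K_h\log(eN)\big).
\]
Conversely, for $N\geq N_0(H)$ and $d>N$, there are linear lookups of norm $1$ such that
\[
 \tau_p^N(\Phi)\geq\tfrac12\,6^{-H}N^{(1-2^{-H})/p}.
\]
\end{theorem}

In $\W_2$, the worst-case growth at depths $1,2,3,\dots$ is thus $N^{1/4},N^{3/8},N^{7/16},\dots$, up to logarithmic factors. Each exponent is smaller than the exponent $1/2$ in the one-layer bound of \citet{kim}.

\begin{remark}
\citet{vbt} state a one-layer bound of order $\sqrt{\log N}$ in fixed dimension. This order is too small, even for $d=1$ and $\ell=\mathrm{id}$. Take $N=2n+1$ tokens, with $n$ at each of $\pm r$ and one at $s$, where $2ne^{-r^2}=1$. The last token is sent to $(\frac12+r^2)s+O(s^2)$, and the other outputs are nonzero at $s=0$. Comparing small $s$ with $s=0$ gives $\tau_1^N(\A)\geq\frac12+\log(N-1)$.
\end{remark}

\section{Related Work}\label{sec:related}

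Two bodies of work bear on these results: Lipschitz estimates for attention, and stability estimates for mean-field dynamics.

The model and the one-layer question come from \citet{vbt}; see also \citet{vbt21}. The closest later work is \citet{castin24}, which records the $\W_2$ upper bound obtained from \citet{geshkovski23} and proves an exponential lower bound using two very unbalanced clusters. \citet{kim} treat Gaussian attention, and they show that a token at the origin has sensitivity proportional to the variance of the other tokens. Our example in Theorem~\ref{thm:lower}(a) combines these two mechanisms and sustains them through many layers.

It is known that attention has moderate Lipschitz constants when distances are measured by a maximum over tokens \citep{kim,newhouse}. The case $p=\infty$ of Theorem~\ref{thm:main} is a version of that fact. For sequences of length $N$, equivalence of norms converts such a bound to finite $p$ at the cost of a factor $N^{1/p}$, which gives no information uniformly in $N$. Deep networks on measures are also studied by \citet{furuya}, for a constrained architecture, and by \citet{cole}, who prove H\"older continuity on sub-Gaussian inputs. \citet{ganguly} obtain a log-Lipschitz modulus for Gaussian attention with constants depending on the dimension. Theorem~\ref{thm:gauss} concerns the complementary regime of unrestricted dimension.

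Stability of the Transformer flow is developed in \citet{geshkovski23,geshkovski25}, \citet{castin25} and \citet{chen}, following \citet{dobrushin}. Transporting one measure by the flow of another, as we do with $\sigma_h$, is a classical device in mean-field theory \citep{dobrushin,sznitman}. It is combined with a supremum over trajectories in \citet[Proposition~4.3]{clt}. What we add is to estimate the two resulting errors in different Wasserstein distances, so that $\kappa$ occurs only in the source term of the recursion. The telescoping in the proof of Proposition~\ref{prop:rate} is the ``Lady Windermere's fan'' of numerical analysis. We know of no earlier result that gives the depth dependence in Theorems~\ref{thm:main} and~\ref{thm:gauss} or the rate in Theorem~\ref{thm:flow}.

\section{Conclusion}

The exponential sensitivity of self-attention does not compound with depth. It contributes one prefactor, whose optimal exponent is $1/p$ in general and $(1-2^{-H})/p$ for positive semidefinite potentials. The growth per layer is linear in the scale of the scores.

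Some finer questions remain open. For dot-product scores in discrete depth, our upper and lower growth factors differ by a factor of about $4$. For Gaussian attention, we have not determined the power of $\log N$, nor the smallest dimension in which the polynomial lower bound holds.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.11871(2026)]{clt}
Central limit theorem and Gaussian fluctuations for mean-field Transformer dynamics. arXiv:2612.11871, 2026.

\bibitem[Bahdanau et~al.(2015)]{bahdanau}
D.~Bahdanau, K.~Cho, and Y.~Bengio. Neural machine translation by jointly learning to align and translate. \emph{ICLR}, 2015.

\bibitem[Castin et~al.(2024)]{castin24}
V.~Castin, P.~Ablin, and G.~Peyr\'e. How smooth is attention? \emph{ICML}, 2024. arXiv:2312.14820.

\bibitem[Castin et~al.(2025)]{castin25}
V.~Castin, P.~Ablin, J.~A. Carrillo, and G.~Peyr\'e. A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322, 2025.

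\bibitem[Chen et~al.(2026)]{chen}
S.~Chen, Z.~Lin, K.~Liu, and P.~Rigollet. Propagation of chaos in contextual flow maps. arXiv:2605.16747, 2026.

\bibitem[Cole et~al.(2026)]{cole}
F.~Cole, N.~H. Nelsen, and T.~Furuya. Stability of measure-to-measure Transformers on sub-Gaussian data. arXiv:2610.07717, 2026.

\bibitem[Dehghani et~al.(2019)]{dehghani}
M.~Dehghani, S.~Gouws, O.~Vinyals, J.~Uszkoreit, and \L.~Kaiser. Universal Transformers. \emph{ICLR}, 2019.

\bibitem[Dobrushin(1979)]{dobrushin}
R.~L. Dobrushin. Vlasov equations. \emph{Functional Analysis and Its Applications}, 13:115--123, 1979.

\bibitem[Furuya et~al.(2026)]{furuya}
T.~Furuya, D.~Murari, and C.-B. Sch\"onlieb. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.

\bibitem[Ganguly and Sengupta(2026)]{ganguly}
S.~Ganguly and A.~M. Sengupta. Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.

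\bibitem[Geshkovski et~al.(2023)]{geshkovski23}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. The emergence of clusters in self-attention dynamics. \emph{NeurIPS}, 2023.

\bibitem[Geshkovski et~al.(2025)]{geshkovski25}
B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. A mathematical perspective on Transformers. \emph{Bulletin of the AMS}, 62, 2025.

\bibitem[Kim et~al.(2021)]{kim}
H.~Kim, G.~Papamakarios, and A.~Mnih. The Lipschitz constant of self-attention. \emph{ICML}, 2021. arXiv:2006.04710.

\bibitem[Newhouse et~al.(2025)]{newhouse}
L.~Newhouse et~al. Training Transformers with enforced Lipschitz constants. arXiv:2507.13338, 2025.

\bibitem[Sznitman(1991)]{sznitman}
A.-S. Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Springer, 1991.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et~al. Attention is all you need. \emph{NeurIPS}, 2017.

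\bibitem[Vuckovic et~al.(2020)]{vbt}
J.~Vuckovic, A.~Baratin, and R.~Tachet des Combes. A mathematical theory of attention. arXiv:2007.02876, 2020.

\bibitem[Vuckovic et~al.(2021)]{vbt21}
J.~Vuckovic, A.~Baratin, and R.~Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.

\end{thebibliography}

\appendix

\section{Proofs From Section~\ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $(X,Y)$ be a coupling of $\mu$ and $\nu$, and put $u=\|X-Y\|$. Let $\varphi$ be a linear functional of norm one. For $s\in[0,1]$, define
\[
 x_s=(1-s)x+sy,\quad X_s=(1-s)X+sY,\quad g_s=G(x_s,X_s),\quad f_s=\varphi(\ell(X_s)),\quad F_s=\frac{\E[g_sf_s]}{\E g_s}.
\]
Then $F_1-F_0=\varphi(\Gamma_\nu(y)-\Gamma_\mu(x))$. The paths $s\mapsto g_s$ and $s\mapsto f_s$ are uniformly Lipschitz. Varying the two arguments of $G$ in turn shows that, almost everywhere,
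\[
 |\dot f_s|\leq Ku,\qquad|\dot g_s|\leq\alpha g_s\|x-y\|+\min(\gamma g_s,\|G\|_{\infty,Lip})\,u .
\]
By Fubini's theorem, $F_s$ is absolutely continuous, with
\[
 \dot F_s=\frac{\E[g_s\dot f_s]+\E[\dot g_s(f_s-F_s)]}{\E g_s}.
\]
The variable $f_s$ takes values in an interval of length $D$, and $F_s$ is its mean under the density $g_s/\E g_s$. Hence $|f_s-F_s|\leq D$. Its standard deviation under that density is at most $D/2$, so also $\E[g_s|f_s-F_s|]\leq\frac D2\E g_s$. It follows that
\begin{equation}\label{eq:w}
 |\dot F_s|\leq q\|x-y\|+\E[w_su],\qquad
 w_s:=\frac{Kg_s+\min(\gamma g_s,\|G\|_{\infty,Lip})|f_s-F_s|}{\E g_s},
\end{equation}
where
\begin{equation}\label{eq:wbounds}
 \E w_s\leq k,\qquad w_s\leq\rho k,\qquad w_s\leq2k\,\frac{g_s}{\E g_s}.
\end{equation}
For $p<\infty$, H\"older's inequality and the first two bounds give
\[
 \E[w_su]\leq(\E w_s)^{1-1/p}(\E[w_su^p])^{1/p}\leq\rho^{1/p}k\,\|u\|_{L^p}.
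\]
For $p=\infty$, the first bound gives $\E[w_su]\leq k\|u\|_{L^\infty}$. Integrate \eqref{eq:w} over $s$, take the supremum over $\varphi$, and take the infimum over couplings.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
We may assume $u\geq0$. The case $p=\infty$ holds because $P$ is a Markov operator. For $p=1$, consider the positive semidefinite form
\[
 \langle u,v\rangle_g=\iint g(\omega,\omega')u(\omega)v(\omega')\,\dd\pi\,\dd\pi .
\]
Let $f\geq0$ belong to $L^2$ and put $v=f/Z$. Since $g\leq1$, we have $\langle u,u\rangle_g\leq\|u\|_{L^1}^2$. Since $g$ is symmetric and nonnegative,
\[
 \langle v,v\rangle_g\leq\iint g(\omega,\omega')\frac{v(\omega)^2+v(\omega')^2}{2}\,\dd\pi\,\dd\pi=\int\frac{f^2}{Z}\,\dd\pi\leq\frac{\|f\|_{L^2}^2}{z}.
\]
The Cauchy--Schwarz inequality gives $\int f\,Pu\,\dd\pi=\langle v,u\rangle_g\leq z^{-1/2}\|f\|_{L^2}\|u\|_{L^1}$. Thus $\|Pu\|_{L^2}\leq z^{-1/2}\|u\|_{L^1}$. For finite $p$, Jensen's inequality gives $(Pu)^p\leq P(u^p)$, and so
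\[
 \|Pu\|_{L^{2p}}^p\leq\|P(u^p)\|_{L^2}\leq z^{-1/2}\|u\|_{L^p}^p .
\]

Averages of admissible operators obey the same bound, by Minkowski's inequality. A product of $j\leq H$ such averages therefore maps $L^p$ to $L^{2^jp}$ with norm at most
\[
 z^{-(2^{-1}+\dots+2^{-j})/p}\leq z^{-(1-2^{-H})/p}.
\]
As $\pi$ is a probability measure, its norm on $L^p$ is no larger. By positivity,
\[
 u_H\leq(s_HI+t_H\bar P_H)\cdots(s_1I+t_1\bar P_1)u_0 .
\]
Expanding the product gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $(X^0,Y^0)$ be a coupling of $\mu,\nu$ on $(\Omega,\pi)$. Put $X^h=T_h^\mu(X^0)$, $Y^h=T_h^\nu(Y^0)$ and $u_h=\|X^h-Y^h\|$. Fix $h$, let $X_s=(1-s)X^{h-1}+sY^{h-1}$, and let $P_{h,s}$ be the normalized operator with kernel
\[
 g(\omega,\omega')=G_h(X_s(\omega),X_s(\omega'))/\|G_h\|_\infty\in[1/\kappa,1].
\]
A continuous positive semidefinite kernel on a compact set has a nonnegative double integral against every finite signed measure. Hence $P_{h,s}$ is $\kappa^{-1}$-admissible.

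Apply \eqref{eq:w} with the coupling $(X^{h-1},Y^{h-1})$ and the points $x=X^{h-1}(\omega)$, $y=Y^{h-1}(\omega)$. The third bound in \eqref{eq:wbounds} gives
\[
 u_h\leq q_hu_{h-1}+2k_h\int_0^1P_{h,s}u_{h-1}\,\dd s .
\]
Now use Proposition~\ref{prop:psd} and $q_h+2k_h\leq2\Lambda_h$, and take the infimum over the initial coupling.
\end{proof}

\section{Proofs From Section~\ref{sec:opt}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The upper bound is Corollary~\ref{cor:dot}. For the lower bound, fix a small absolute constant $\eta>0$, and then $L>0$ with $\tanh(L-\frac12)\geq1-\eta/2$. Error terms $o(1)$ refer to $\beta\to\infty$ and are uniform in the configurations considered.

We use four atoms, labelled $-1,0,1,*$. Their masses are proportional to $w_{-1}=w_0=w_1=1$ and
\[
 w_*=(1+e^L+e^{2L})\,e^{2L+1}\,e^{-2\beta}.
\]
One layer sends the positions $(z_i)$ to $z_i^+=\sum_jP_{ij}z_j$, where $P_{ij}\propto w_je^{-\beta z_iz_j}$ and $\sum_jP_{ij}=1$. Along a smooth family of configurations,
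\begin{equation}\label{eq:jac}
 \dot z_i^+=\sum_jP_{ij}\dot z_j-\beta v_i\dot z_i-\beta z_i\sum_jP_{ij}(z_j-z_i^+)\dot z_j,
 \qquad v_i:=\sum_jP_{ij}(z_j-z_i^+)^2 .
\end{equation}

\emph{Step 1: the first layer.}
For $\theta\in[0,2]$, take the initial positions
\[
 z_j^0=1-\frac{(j+1)L}{\beta}\quad(j=-1,0,1),\qquad z_*^0=-1+\frac\theta\beta .
\]
Write $z^h$ for the configuration after $h$ layers. Dots denote derivatives with respect to $z_*^0$. For $j\in\{-1,0,1\}$,
\[
 \frac{P_{j*}}{1-P_{j*}}=\frac{w_*e^{\beta-(j+1)L-\theta}}{e^{-\beta+(j+1)L}(1+e^L+e^{2L})}\,(1+o(1))=e^{1-\theta-2jL}(1+o(1)).
\]
The three heavy atoms start at $1-o(1)$ and the light atom starts at $-1+o(1)$, so $z_j^1=1-2P_{j*}+o(1)$. Together with \eqref{eq:jac}, this gives
\[
 z_j^1=\tanh\Big(jL+\frac{\theta-1}2\Big)+o(1),\qquad
 \dot z_j^1=\beta\Big(\frac{1-(z_j^1)^2}2+o(1)\Big).
\]
For the light atom, $P_{**}=O(w_*)$ and $v_*=O(\beta^{-2})$. Hence $z_*^1=1-o(1)$ and $\dot z_*^1=o(1)$.

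Let $I=[-\frac1{2\beta},\frac1{2\beta}]$. If the image of a compact interval under a continuous real function contains $I$, then some compact subinterval has image exactly $I$. We can therefore choose a compact interval $J_1\subset(0,2)$ of values of $\theta$ with $z_0^1(J_1)=I$. On $J_1$, for large $\beta$,
\begin{equation}\label{eq:start}
 z_1^1z_{-1}^1<0,\qquad\min_{i\neq0}|z_i^1|\geq1-\eta,\qquad|\dot z_0^1|=\max_i|\dot z_i^1|\geq\beta/3 .
\end{equation}

\emph{Step 2: a later layer.}
Call a configuration \emph{balanced} if $z_0\in I$, $z_1z_{-1}<0$ and $\min_{i\neq0}|z_i|\geq1-2\eta$. Suppose that $z$ is balanced.

Let $i\neq0$. One of the atoms $\pm1$ has sign opposite to that of $z_i$, and its unnormalized attention weight is at least $e^{\beta(1-2\eta)^2}\geq e^{3\beta/4}$. Atom $0$ and the atoms with the same sign as $z_i$ have total weight at most $e^{1/2}+2<4$. So all but $4e^{-3\beta/4}$ of the attention of $i$ falls on atoms $j\neq0$ of opposite sign, and these lie in an interval of length $2\eta$. Consequently,
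\begin{equation}\label{eq:anchors}
 z_i^+z_i<0,\qquad|z_i^+|\geq\min_{j\neq0}|z_j|-8e^{-3\beta/4}.
\end{equation}
For large $\beta$ we also get $\sum_jP_{ij}|z_j-z_i^+|\leq3\eta$ and $v_i\leq6\eta$. By \eqref{eq:jac},
\begin{equation}\label{eq:slow}
 |\dot z_i^+|\leq(1+9\eta\beta)\max_j|\dot z_j|\leq\frac\beta2\max_j|\dot z_j|\qquad(i\neq0).
\end{equation}

Next let $i=0$ and $s=\beta z_0\in[-\frac12,\frac12]$. Consider the law on $\{-1,0,1\}$ with weights proportional to $e^s,1,e^{-s}$. Its mean and variance are
\[
 -\frac{2\sinh s}{1+2\cosh s}\qquad\text{and}\qquad\frac{4+2\cosh s}{(1+2\cosh s)^2}\geq0.59 .
\]
They differ from $z_0^+$ and $v_0$ by $O(\eta)+o(1)$. At $s=\pm\frac12$ the mean has absolute value greater than $0.3$. Hence, for small $\eta$ and large $\beta$, we have $v_0\geq0.55$ and
\begin{equation}\label{eq:cover}
 z_0^+\leq-\tfrac14\ \text{ if }s=\tfrac12,\qquad z_0^+\geq\tfrac14\ \text{ if }s=-\tfrac12 .
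\end{equation}
If $|\dot z_0|=\max_j|\dot z_j|$, then \eqref{eq:jac} gives
\begin{equation}\label{eq:fast}
 |\dot z_0^+|\geq(0.55\beta-2)|\dot z_0|\geq\frac\beta2|\dot z_0|.
\end{equation}
By \eqref{eq:slow}, the largest derivative is then again that of atom $0$.

\emph{Step 3: iteration.}
We construct nested compact intervals $J_1\supset\dots\supset J_H$ such that $z_0^h(J_h)=I$ and, on $J_h$,
\[
 z_1^hz_{-1}^h<0,\qquad
 \min_{i\neq0}|z_i^h|\geq1-\eta-8(h-1)e^{-3\beta/4},\qquad
 |\dot z_0^h|=\max_i|\dot z_i^h|\geq\frac23\Big(\frac\beta2\Big)^h .
\]
The case $h=1$ is \eqref{eq:start}. Since $H\leq e^{\beta/2}$, we have $8He^{-3\beta/4}\leq\eta$ for large $\beta$, so these conditions make $z^h$ balanced. By \eqref{eq:cover} and continuity, $z_0^{h+1}(J_h)\supset I$, which provides $J_{h+1}$. The other conditions at level $h+1$ follow from \eqref{eq:anchors}, \eqref{eq:slow} and \eqref{eq:fast}.

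\emph{Step 4: Wasserstein distances.}
Fix $\theta\in J_H$ and move $z_*^0$ by a small amount $t$. The input measure moves by at most $(w_*/(3+w_*))^{1/p}|t|$ in $\W_p$. In the unperturbed output, $z_0^H$ is at distance at least $\frac12$ from the other atoms. For small $t$, it is therefore the point of the unperturbed support nearest to the new position of atom $0$. So the output measure moves by at least $(3+w_*)^{-1/p}(|\dot z_0^H||t|+o(t))$. Letting $t\to0$, we obtain
\[
 \tau_p(\A^H)\geq\tfrac23\,w_*^{-1/p}(\beta/2)^H\geq c\,e^{2\beta/p}(\beta/2)^H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\beta\geq4$, $s=\beta^{-1/2}$ and $s'=s+(1-\artanh s)/(2\beta)>s$. Define
\[
 a(x,y)=\operatorname{sgn}(xy)\Big(1-\beta\big||x|-s'\big|-\beta\big||y|-s'\big|\Big)_+,\qquad
 \ell(y)=\max(-1,\min(1,2y/s)).
\]
Since $\beta s'>1$, the score vanishes near both axes. Thus $\alpha=\gamma=\beta$, $\kappa\leq e^2$, $K=2\sqrt\beta$, $D=2$ and $\Lambda=2\beta+2\sqrt\beta$.

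Let $\mu_z=\frac12(\delta_z+\delta_{-z})$. For $z$ near $s$, we have $\ell(\pm z)=\pm1$ and
\[
 a(z,z)=-a(z,-z)=\artanh s+2\beta(z-s).
\]
Hence $\A(\mu_z)=\mu_{\psi(z)}$, where $\psi(z)=\tanh(\artanh s+2\beta(z-s))$. This function satisfies $\psi(s)=s$ and $\psi'(s)=2\beta-2=(1-\beta^{-1/2})\Lambda$. Since $\W_p(\mu_z,\mu_s)=|z-s|$, letting $z\to s$ gives $\tau_p(\A^H)\geq\psi'(s)^H$. It remains to take $\beta$ large.
\end{proof}

The next construction gives both part (c) and the lower bound in Theorem~\ref{thm:gauss}.

\begin{lemma}\label{lem:cascade}
Fix $H$ and let $m$ be a sufficiently large integer. Set
\[
 n_h=m^{2^h},\qquad N=\sum_{h=0}^Hn_h,\qquad\zeta_0=\frac1{N\log^2N},\qquad R^2=\log(1/\zeta_0).
\]
Let $G(x,y)=e^{-|x-y|^2}+\zeta$ on Euclidean $\R^{N+1}$, where $0\leq\zeta\leq\zeta_0$. There are linear lookups $V_1,\dots,V_H$ of norm $1$ and distinct $N$-point empirical measures $\mu,\nu$ in the ball of radius $R$ such that
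\[
 \W_p(\Phi(\mu),\Phi(\nu))\geq6^{-H}n_H^{(1-2^{-H})/p}\,\W_p(\mu,\nu)\qquad(1\leq p\leq\infty).
\]
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_N,e_*$ be an orthonormal basis. Partition the $N$ tokens into groups $I_0,\dots,I_H$ with $|I_h|=n_h$. For $1\leq h\leq H$, define $r_h\in(0,R)$ by $e^{-r_h^2}=1/n_{h-1}$. For $i\in I_g$, set
\[
 \bar x_i^h=\begin{cases}0,&g<h,\\ r_he_i,&g=h,\\ Re_i,&g>h,\end{cases}
 \qquad
 V_he_i=\begin{cases}0,&g\leq h,\\ (r_{h+1}/R)e_i,&g=h+1,\\ e_i,&g>h+1,\end{cases}
 \qquad V_he_*=e_* .
\]
Then $V_h\bar x_i^h=\bar x_i^{h+1}$. Let $\mu$ be the empirical measure of the points $\bar x_i^1$. Write $x_i^h$ for the actual input to layer $h$, and $P^h$ for its attention matrix.

We first show by induction that
\[
 \Delta_h:=\max_i|x_i^h-\bar x_i^h|\leq6(h-1)R/\log^2N .
\]
We have $\Delta_1=0$. If the bound holds at level $h$, then the squared distances between the $x_i^h$ differ from those between the $\bar x_i^h$ by $O(R\Delta_h)=o(1)$ as $m\to\infty$. If $\bar x_i^{h+1}\neq\bar x_j^{h+1}$, then $i\neq j$ and one of these tokens belongs to a group of index greater than $h$. In that case $|\bar x_i^h-\bar x_j^h|\geq R$. Since $G(x,x)\geq1$, we get $P_{ij}^h\leq G(x_i^h,x_j^h)\leq3\zeta_0$. Now
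\[
 x_i^{h+1}-\bar x_i^{h+1}=\sum_jP_{ij}^hV_h(x_j^h-\bar x_j^h)+\sum_jP_{ij}^h(\bar x_j^{h+1}-\bar x_i^{h+1}),
\]
so $\Delta_{h+1}\leq\Delta_h+6RN\zeta_0$. This completes the induction.

Let $i\in I_h$ with $h\geq1$. The earlier groups contain at most $2n_{h-1}$ tokens. We count separately the token $i$, the earlier groups, the rest of $I_h$, and the remaining terms:
\[
 \sum_jG(x_i^h,x_j^h)\leq1+(1+o(1))\Big(\frac{2n_{h-1}}{n_{h-1}}+\frac{n_h}{n_{h-1}^2}\Big)+3N\zeta_0=4+o(1).
\]
The group $I_{h-1}$ contributes at least $1-o(1)$ to this sum. For large $m$, therefore,
\begin{equation}\label{eq:pass}
 \sum_{j\in I_{h-1}}P_{ij}^h\geq\frac15\qquad(i\in I_h).
\end{equation}

Obtain $\nu$ by moving the tokens of $I_0$ from $0$ to $se_*$, with $s>0$. If $s$ is small, continuity shows that \eqref{eq:pass} holds for the perturbed attention matrices with $\frac16$ in place of $\frac15$. The $e_*$-coordinates of all tokens are nonnegative, and each layer averages them with its attention matrix. After $H$ layers, every token of $I_H$ thus has $e_*$-coordinate at least $6^{-H}s$. All $e_*$-coordinates vanish under $\Phi(\mu)$. Hence
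\[
 \W_p(\Phi(\mu),\Phi(\nu))\geq6^{-H}s\,(n_H/N)^{1/p},\qquad\W_p(\mu,\nu)\leq s\,(n_0/N)^{1/p}.
\]
Finally, $n_H/n_0=n_H^{1-2^{-H}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use Lemma~\ref{lem:cascade} with $\zeta=\zeta_0$, and let $E$ be the ball of radius $R$. The potential is positive semidefinite, being the sum of a Gaussian kernel and a positive constant. We have $1/(2\zeta_0)\leq\kappa\leq2/\zeta_0$, so $n_H=\kappa^{1-o(1)}$ as $m\to\infty$. Also $\alpha,\gamma\leq4R$, $D\leq2R$ and $K=1$, so $\Lambda_h\leq1+8R^2=O(\log\kappa)$.
\end{proof}

\section{Proofs From Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Write $t_p(h)=\tau_p(\A^h)$, with $t_p(0)=1$, and let $b=\rho k$. Proposition~\ref{prop:one} gives $\sup_x\|\Gamma_\mu(x)-\Gamma_\nu(x)\|\leq b\,\W_p(\mu,\nu)$ for every $p$.

\emph{Step 1: $T_h^\mu$ is $t_p(h)$-Lipschitz, for every $p$ and $\mu$.}
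By Proposition~\ref{prop:comp}, $T_h^\mu(x)$ is jointly Lipschitz in $x$ and $\mu$, with $\W_1$ on measures. We may therefore assume that $\mu$ has finite support. Fix $x,y\in E$ and put
\[
 S=\operatorname{supp}\mu\cup\{x\},\qquad\mu^s=(1-s)\mu+s\delta_x,\qquad\nu^s=(1-s)\mu+s\delta_y .
\]
Then $\W_p(\mu^s,\nu^s)\leq s^{1/p}\|x-y\|$, and $\A^h(\nu^s)$ has mass at least $s$ at $T_h^{\nu^s}(y)$. Hence
\[
 \dist\big(T_h^{\nu^s}(y),T_h^{\mu^s}(S)\big)\leq t_p(h)\|x-y\| .
\]
Let $s\to0$. If $y$ is close enough to $x$, the point of the finite set $T_h^\mu(S)$ nearest to $T_h^\mu(y)$ is $T_h^\mu(x)$. So the pointwise Lipschitz constant of $T_h^\mu$ is everywhere at most $t_p(h)$. Integrating along segments in $E$ proves the claim.

\emph{Step 2: $\lambda_p\leq\lambda_\infty$.}
Let $\sigma_h=(T_h^\mu)_\#\nu$. By Step 1, $\W_p(\mu_h,\sigma_h)\leq t_\infty(h)\W_p(\mu,\nu)$. The measures $\sigma_h$ and $\A(\sigma_{h-1})$ are the images of $\sigma_{h-1}$ under $\Gamma_{\mu_{h-1}}$ and $\Gamma_{\sigma_{h-1}}$, so
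\[
 \W_\infty(\sigma_h,\A(\sigma_{h-1}))\leq b\,t_\infty(h-1)\W_p(\mu,\nu).
\]
The measures $\A^{H-h}(\sigma_h)$, for $0\leq h\leq H$, lead from $\nu_H$ to $\sigma_H$. Summing the distances between consecutive ones gives
\begin{equation}\label{eq:fan}
 t_p(H)\leq t_\infty(H)+b\sum_{h=1}^Ht_\infty(H-h)\,t_\infty(h-1).
\end{equation}
If $\lambda>\lambda_\infty$, then $t_\infty(h)=O(\lambda^h)$, and so $t_p(H)=O(H\lambda^H)$.

\emph{Step 3: $\lambda_\infty\leq\lambda_p$.}
For $x\in E$, the points $y_h=T_{H-h}^{\mu_h}(T_h^\nu(x))$ lead from $y_0=T_H^\mu(x)$ to $y_H=T_H^\nu(x)$. With $x'=T_{h-1}^\nu(x)$, we have
\[
 y_{h-1}=T_{H-h}^{\mu_h}(\Gamma_{\mu_{h-1}}(x')),\qquad y_h=T_{H-h}^{\mu_h}(\Gamma_{\nu_{h-1}}(x')).
\]
By Step 1, $\|y_h-y_{h-1}\|\leq b\,t_p(H-h)t_p(h-1)\W_p(\mu,\nu)$. Since $T_H^\mu$ is $t_p(H)$-Lipschitz and $\W_p\leq\W_\infty$, inequality \eqref{eq:fan} also holds with $p$ and $\infty$ exchanged.

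Finally, $\lambda_\infty\leq\Lambda$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $k=1+\beta$ and $\rho=2e^{2\beta}$. By Corollary~\ref{cor:dot}, the fraction in \eqref{eq:flow} is a $(\beta,k,\rho)$-regular layer $\Gamma_{t,\mu}$ with values in the unit ball. For unit vectors $x,y$ and $|w|\leq1$,
\[
 \big\langle x-y,(I-xx^\top)w-(I-yy^\top)w\big\rangle=-\tfrac12|x-y|^2\langle x+y,w\rangle\leq|x-y|^2 .
\]
Let $T_t^\mu,T_t^\nu$ be the flow maps of the two solutions, and let $x_t=T_t^\mu(x)$, $y_t=T_t^\nu(y)$. Differentiating $|x_t-y_t|^2$ and using the last inequality, we find
\begin{equation}\label{eq:traj}
 |x_t-y_t|\leq|x-y|+\int_0^t\Big(|x_s-y_s|+|\Gamma_{s,\mu_s}(x_s)-\Gamma_{s,\nu_s}(y_s)|\Big)\dd s .
\end{equation}
Taking $\nu_0=\mu_0$ shows that $T_t^\mu$ is $e^{kt}$-Lipschitz.

Now set $W=\W_p(\mu_0,\nu_0)$, $\Delta(t)=\sup_x|T_t^\mu(x)-T_t^\nu(x)|$ and $\sigma_t=(T_t^\mu)_\#\nu_0$. Then $\W_p(\mu_t,\sigma_t)\leq e^{kt}W$ and $\W_\infty(\sigma_t,\nu_t)\leq\Delta(t)$. Take $x=y$ in \eqref{eq:traj} and pass through $\sigma_s$, as in Proposition~\ref{prop:comp}. This gives
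\[
 \Delta(t)\leq\int_0^t\Big(2k\Delta(s)+\rho^{1/p}k\,e^{ks}W\Big)\dd s .
\]
By Gr\"onwall's inequality, $\Delta(t)\leq\rho^{1/p}(e^{2kt}-e^{kt})W$. Therefore $\W_p(\mu_t,\nu_t)\leq e^{kt}W+\Delta(t)\leq\rho^{1/p}e^{2kt}W$.

For the lower bound, let $S$ exchange the first two coordinates, and take $B=\beta S$, $V=S$. The flow preserves the family of measures $\frac12(\delta_x+\delta_{-x})$ with $x=(\cos\theta,\sin\theta,0,\dots,0)$. On this family it reduces to
\[
 \dot\theta=\tanh(\beta\sin2\theta)\cos2\theta .
\]
The point $\theta=0$ is stationary, and the linearization there is $\dot\theta=2\beta\theta$. Comparing a small initial angle with $\theta=0$ gives the factor $e^{2\beta t}$ in every $\W_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Upper bound.}
Consider one layer with a $K$-Lipschitz lookup. Let $(X,Y)$ be a coupling of $\mu,\nu\in\calP^N$ on a finite probability space $\Omega$ whose points all have positive mass, and put $u=|X-Y|$. Let $P_X$ and $P_Y$ be the normalized operators with kernels $G(X(\omega),X(\omega'))$ and $G(Y(\omega),Y(\omega'))$. Every atom has mass at least $1/N$ and $G(x,x)=1$, so both operators are $N^{-1}$-admissible. So is the expectation $\E$, whose kernel is constant. Let $\bar P=(P_X+P_Y+\E)/3$ and $R=\sqrt{\log(eN)}$. We claim that, pointwise on $\Omega$,
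\begin{equation}\label{eq:gausspoint}
 |\Gamma_\mu(X)-\Gamma_\nu(Y)|\leq73KR^2u+72KR^2\bar Pu .
\end{equation}
Given this, we push an initial coupling through the layers and apply Proposition~\ref{prop:psd} with $z=1/N$. That yields the upper bound.

To prove \eqref{eq:gausspoint}, fix $\omega$ and let $x=X(\omega)$, $y=Y(\omega)$. Define the random variables
\[
 g=e^{-|X-x|^2},\quad g'=e^{-|Y-y|^2},\quad v=\ell(X)-\ell(x),\quad v'=\ell(Y)-\ell(y),
\]
as well as $r=\min(|X-x|,|Y-y|)$ and $U=u+u(\omega)$. Let $Z=\E g$ and $Z'=\E g'$. The claim is symmetric in $X$ and $Y$, so we may assume $Z\geq Z'\geq1/N$. We have
\begin{equation}\label{eq:gaussdecomp}
 \Gamma_\mu(x)-\Gamma_\nu(y)=\ell(x)-\ell(y)+\frac{\E[gv-g'v']}{Z}+\frac{\E[g'v']}{Z'}\cdot\frac{\E[g'-g]}{Z}.
\end{equation}
The distances $|X-x|$ and $|Y-y|$ differ by at most $U$, and $\sup_{t\geq r}te^{-t^2}\leq(1+r)e^{-r^2}$. Hence
\[
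 |g-g'|\leq2(1+r)e^{-r^2}U .
\]
If $r=|X-x|$, write $gv-g'v'=(g-g')v+g'(v-v')$ and use $|v|\leq Kr$ and $|v-v'|\leq KU$. The other case is symmetric. In both cases,
\[
 |gv-g'v'|\leq2K(1+r)^2e^{-r^2}U .
\]

For $j\in\{1,2\}$, the function $(1+t)^je^{-t^2}$ decreases on $[1,\infty)$. Treating $t\leq R$ and $t>R$ separately gives
\[
 (1+t)^je^{-t^2}\leq(2R)^j\big(e^{-t^2}+1/N\big)\qquad(t\geq0).
\]
Since $Z\geq Z'\geq1/N$, it follows that
\[
 \frac{|\E[g'v']|}{Z'}\leq4KR,\qquad
 \frac{(1+r)^je^{-r^2}}{Z}\leq(2R)^jM,\qquad\text{where }M:=\frac gZ+\frac{g'}{Z'}+1 .
\]
The three terms in \eqref{eq:gaussdecomp} are therefore bounded by $Ku(\omega)$, $8KR^2\E[MU]$ and $16KR^2\E[MU]$. Since $\E[MU]=3u(\omega)+3\bar Pu(\omega)$ and $R\geq1$, this proves \eqref{eq:gausspoint}.

\emph{Lower bound.}
Let $m$ be the largest integer with $\sum_{h=0}^Hm^{2^h}\leq N$. For fixed $H$, we have $m^{2^H}/N\to1$ as $N\to\infty$. Thus $m^{2^H}\geq N/2$ for $N\geq N_0(H)$. Apply Lemma~\ref{lem:cascade} with this $m$ and $\zeta=0$, extending the lookups by zero to $\R^d$. The two measures it provides belong to $\calP^N$, and the stated bound follows.
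\end{proof}

\end{document}
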